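\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,float,algorithm,algpseudocode,hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Remark}{Remark}[section]

\title{A short convergence proof for an inexact semismooth Newton--Krylov method in semilinear elliptic optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short, self-contained proof is given for the global and superlinear convergence of the inexact semismooth Newton--GMRES method with nonmonotone line search of S.~Chen and X.~Chen. The global part passes to the limit along one subsequence, on which the merit function tends to its upper limit. This replaces the induction over the memory in the usual nonmonotone analysis. The local part uses one first-order expansion along the Newton direction, which is valid at nondifferentiable solutions and covers the Armijo constant $c_1=1/2$. The original theorem needs a clarification. It holds for the algorithm as printed when the limit point is the optimal pair named in its assumptions. For an arbitrary limit point it is false as printed, and it is proved here under weaker forms of three conditions that the original proof uses. Three exact examples show that none of them can be dropped.
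\end{abstract}

\noindent\textbf{Keywords:} Optimal control; Inexact semismooth Newton method; Nonmonotone line search; Superlinear convergence; Global convergence

\section{Introduction}

Let $\Omega=(0,1)^2$ and consider the control problem
\begin{equation}\label{cost}
\min_u J(u)=\frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\alpha2\|u\|_{L^2(\Omega)}^2
\end{equation}
\begin{equation}\label{state}
\text{s.t.}\quad\left\{
\begin{array}{rl}
-\Delta y+S(y)=f+u&\quad\text{in }\Omega,\\
y=0&\quad\text{on }\partial\Omega,\\
u_a\le u\le u_b&\quad\text{a.e. in }\Omega,
\end{array}\right.
\end{equation}
with state $y$, control $u$, data $f$ and $y_d$, a weight $\alpha>0$ and a nondecreasing function $S$. Chen and Chen \cite{CC} discretize the optimality system and solve the resulting nonsmooth equation $F(z)=0$ by an inexact semismooth Newton method with nonmonotone line search, called ISSNG-L. Their main result \cite[Theorems 4.1--4.4]{CC} asserts that the iterates converge to a zero of $F$. It also asserts that, if the forcing terms tend to zero and $c_1\le1/2$, the stepsize is eventually one and the rate is superlinear.

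The local theory of inexact Newton methods is due to Dembo, Eisenstat and Steihaug \cite{DES}, and Mart\'inez and Qi \cite{MQ} extended it to semismooth equations. Slanting functions come from Chen, Nashed and Qi \cite{CNQ}. For the present system, Liu and Xiao \cite{LX} bounded the inverse of the slanting function. Eisenstat and Walker \cite{EW} studied monotone globalization. Nonmonotone versions were given by Bonettini \cite{B}, Bonettini and Tinti \cite{BT}, and Chen and Qi \cite{CQ}; the last two are the closest predecessors of \cite{CC}.

The global argument of \cite{CC} rests on the theorem of Grippo, Lampariello and Lucidi \cite{GLL}. Its proof follows the indices at which the recent maxima of the merit function are attained, and moves backwards from them by induction. Dai \cite{Dai} works instead with blocks of iterations and a Lipschitz gradient. Grapiglia and Sachs \cite{GS} give a short general analysis, but for the max-type rule they import the fact that the merit values and their recent maxima have the same limit. The backward induction is still used in the recent work of Liu, Mordukhovich and Shen \cite[Lemma 3.7]{LMS}. For the unit stepsize, \cite{CC} expands the merit function to second order. A shorter standard argument, as in \cite{Qi,DFK}, compares the residuals before and after a full step, but it needs $c_1<1/2$.

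This paper makes three contributions. First, we remove the induction over the memory. The merit function is nonnegative, so it suffices to show that its upper limit is zero, and this requires only one subsequence and one backward step. No angle condition, Lipschitz gradient, bound on the memory or finiteness of the set of stationary points is needed. Second, we obtain the unit stepsize for all $c_1\le1/2$ from a first-order expansion, without differentiability at the solution. Third, we settle how the theorem of \cite{CC} has to be read. Its assumptions are stated near the optimal pair but are used along the whole sequence, and its line search remembers all iterates although the theorem of \cite{GLL} requires bounded memory. \emph{Taken literally for an arbitrary limit point, the theorem is false.} We prove all its conclusions both for the printed algorithm when the limit point is the optimal pair, and for an arbitrary limit point under less than the original proof uses. No result of \cite{CC} or of the other cited papers is used in the proofs.

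Section 2 recalls the discrete system. Section 3 states the method and two elementary lemmas. Section 4 contains the convergence proof, and Section 5 gives the counterexamples.

\section{The optimality system and its discretization}

With the adjoint state $p$, the first-order conditions for \eqref{cost}--\eqref{state} give $u=\Phi(p/\alpha)$, where $\Phi(v)=\max\{u_a,\min\{u_b,v\}\}$. Fix a mesh size $h=1/n$, and let $A=-\Delta_h$ be the five-point matrix on the interior nodes. It is symmetric and positive definite. The equation solved in \cite{CC} is
\begin{equation}\label{F}
F(z)=\begin{bmatrix}Ay+S(y)-\Phi(p/\alpha)-f\\ Ap+S'(y)p+y-y_d\end{bmatrix}=0,
\qquad z=(y,p)\in\mathbb R^{2(n-1)^2}.
\end{equation}
Functions and products of grid vectors act componentwise, and infinite bounds are allowed. An optimal pair of the discrete problem is a zero of $F$. Throughout, $S\in C^2$ and $S'\ge0$, so $F$ is locally Lipschitz. We use the Euclidean norm, of which the discrete $L^2$-norm is a constant multiple. Constants may depend on $h$.

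\section{The inexact semismooth Newton method with nonmonotone line search}

Let $\partial\Phi(v)$ equal $1$ in the components where $u_a<v<u_b$ and $0$ in the others. The Newton matrix is
\begin{equation}\label{G}
G(z)=\begin{bmatrix}B&-D\\E&B\end{bmatrix},\qquad
\begin{aligned}
B&=A+\operatorname{diag}S'(y),\\
D&=\alpha^{-1}\operatorname{diag}\partial\Phi(p/\alpha),\\
E&=\operatorname{diag}(1+S''(y)p).
\end{aligned}
\end{equation}
The blocks $B$ and $E$ are continuous in $z$, and $D$ takes finitely many values.

\begin{Lemma}\label{lem:exp}
Let $\bar z$ be any point.
\begin{enumerate}[label=(\alph*)]
\item As $e\to0$, uniformly in $s\in[0,1]$,
\begin{equation}\label{exp}
F(\bar z+se)=F(\bar z)+s\,G(\bar z+e)e+o(\|e\|).
\end{equation}
\item If $G$ is continuous at $\bar z$, then $F$ is $C^1$ near $\bar z$, with $F'=G$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Both claims are clear for the $C^1$ terms of $F$, so consider one component of $\Phi$. It is piecewise affine with at most two corners. For fixed $v$ and small $w\ne0$, the segment from $v$ to $v+w$ contains no corner except possibly $v$. Hence $\Phi(v+sw)=\Phi(v)+s\,\partial\Phi(v+w)w$, which gives (a). In (b), $D$ is constant near $\bar z$, so $\Phi(p/\alpha)$ is affine there with derivative $D$.
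\end{proof}

\begin{Definition}
A point is \emph{regular} if $G(z)^{-1}$ exists and is bounded on a neighborhood of it.
\end{Definition}

\begin{Lemma}\label{lem:reg}
\begin{enumerate}[label=(\alph*)]
\item A point $(y,p)$ with $1+S''(y)p\ge0$ is regular.
\item If $z^*$ is a regular zero of $F$, there are $M>0$ and a ball $U$ centered at $z^*$ such that
\begin{equation}\label{eb}
\|G(z)^{-1}\|\le M,\qquad\|z-z^*\|\le2M\|F(z)\|\qquad(z\in U).
\end{equation}
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) Take $B$ and $E$ at the given point and any possible value of $D$. If $Bv=Dw$ and $Bw=-Ev$, then
\[
0\le w^TDw=w^TBv=-v^TEv\le0.
\]
Thus $Dw=0$. Since $B$ is positive definite, $v=0$ and then $w=0$. So these finitely many block matrices are invertible, and their inverses stay bounded under small changes of $B$ and $E$.

(b) By \eqref{exp} with $s=1$, we have $\|z-z^*\|\le M\|F(z)\|+o(\|z-z^*\|)$.
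\end{proof}

Part (a) is a fixed-mesh version of the bound in \cite{LX}. Now put $Q=\frac12\|F\|^2$, and write $F_k,G_k,Q_k$ for the values at $z_k$.

\begin{algorithm}[H]
\caption{ISSNG-L with memory $m_k$}\label{alg}
\begin{algorithmic}[1]
\Require $z_0$, $c_1\in(0,1)$, $\eta_{\max}\in[0,1)$, $0<\theta_{\min}<\theta_{\max}<1$ and integers $0\le m_k\le k$. Set $k=0$.
\State If $F_k=0$, stop. Otherwise pick $\eta_k\in[0,\eta_{\max}]$ and compute, for instance by GMRES, a direction $d_k$ with
\begin{equation}\label{inexact}
\|F_k+G_kd_k\|\le\eta_k\|F_k\|.
\end{equation}
\State Put $g_k=F_k^TG_kd_k$ and $R_k=\max_{k-m_k\le j\le k}Q_j$. Pick $\theta_k\in[\theta_{\min},\theta_{\max}]$.
\State Let $\delta_k$ be the first of the numbers $t=1,\theta_k,\theta_k^2,\dots$ for which
\begin{equation}\label{test}
Q(z_k+td_k)\le R_k+c_1tg_k.
\end{equation}
\State Put $z_{k+1}=z_k+\delta_kd_k$, increase $k$ by one and go to step 1.
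\end{algorithmic}
\end{algorithm}

\begin{Remark}
The algorithm printed in \cite{CC} is the case $m_k=k$, and $g_k$ is written there as $\nabla Q(z_k)^Td_k$. Each search starts from $t=1$, as in the proof of \cite[Theorem 4.1]{CC}. In the rule of \cite{GLL}, $m_k$ is bounded.
\end{Remark}

\section{Convergence analysis}

We record two estimates for $d_k$, prove convergence to a zero, and then find the rate. By \eqref{inexact} and the identity $g_k+2Q_k=F_k^T(F_k+G_kd_k)$,
\begin{equation}\label{dir}
|g_k+2Q_k|\le2\eta_kQ_k,\qquad\|G_kd_k\|\le2\|F_k\|.
\end{equation}
In particular $g_k\le-2(1-\eta_{\max})Q_k<0$. Hence $Q_{k+1}<R_k$, and all iterates lie in the level set $L(z_0)=\{z:Q(z)\le Q_0\}$. If $G$ is continuous at $z_k$, then $g_k$ is the derivative of $Q$ along $d_k$, so the backtracking ends. As in \cite{CC}, the theorems concern an infinite sequence $\{z_k\}$ generated by the algorithm, so $F_k\ne0$ for all $k$.

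\begin{Assumption}\label{ass}\leavevmode
\begin{enumerate}[label=(A\arabic*),leftmargin=3.5em]
\item The sequence $\{z_k\}$ is bounded.
\item Its limit points are regular.
\item $G$ is continuous at those limit points that are not zeros of $F$.
\item $k-m_k\to\infty$.
\end{enumerate}
\end{Assumption}

Condition (A4) says that each iterate is eventually forgotten. It is the usual condition on delays in asynchronous iterations \cite{Baudet}. Remark \ref{rem:compare} compares (A1)--(A4) with the hypotheses of \cite{CC}.

\begin{Theorem}\label{thm:zero}
Under Assumption \ref{ass}, the sequence $\{z_k\}$ converges to a zero of $F$.
\end{Theorem}

\begin{proof}
Let $\ell=\limsup Q_k$. By (A4), $\limsup R_k=\ell$. By (A1), (A2) and \eqref{dir}, there is a subsequence of indices $k$ along which
\[
Q_{k+1}\to\ell,\qquad z_k\to\bar z,\qquad\delta_k\to\bar\delta,\qquad d_k\to\bar d,\qquad d_k=O(\|F_k\|).
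\]
The accepted step satisfies
\[
2c_1(1-\eta_{\max})\delta_kQ_k\le R_k-Q_{k+1},
\]
so $\bar\delta\,Q(\bar z)=0$. Whichever factor vanishes, $\delta_kd_k\to0$. Hence $z_{k+1}\to\bar z$ and $Q(\bar z)=\ell$.

Suppose that $\ell>0$. Then $\bar\delta=0$, so for large $k$ in the subsequence the trial step $t_k=\delta_k/\theta_k$ was rejected, and $t_k\to0$. Since $R_k\ge Q_k$,
\[
\frac{Q(z_k+t_kd_k)-Q_k}{t_k}>c_1g_k.
\]
By (A3) and Lemma \ref{lem:exp}(b), $Q$ is $C^1$ near $\bar z$ with $\nabla Q=G^TF$. So $g_k$ tends to $\bar g=\nabla Q(\bar z)^T\bar d$, and by the mean value theorem the left side does too. Thus $(1-c_1)\bar g\ge0$, whereas \eqref{dir} gives $\bar g\le-2(1-\eta_{\max})\ell<0$. Therefore $\ell=0$, that is, $F_k\to0$ along the whole sequence.

Now $\bar z$ is a regular zero. Let $U$ be its ball from \eqref{eb}. If $z_k\in U$, then
\[
\|z_{k+1}-\bar z\|\le\|z_k-\bar z\|+\|d_k\|\le4M\|F_k\|.
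\]
Since $F_k\to0$, the sequence stays in $U$ after a sufficiently late visit, and the same inequality gives $z_k\to\bar z$.
\end{proof}

The first paragraph is a single step of the induction in \cite{GLL}. The second is the classical rejected-step argument for the Armijo rule, and the third is a capture argument of the kind used in \cite{EW}. The saving comes from taking the single step at the level $\limsup Q_k$, after which no other subsequence has to be examined.

The next theorem does not use Assumption \ref{ass}.

\begin{Theorem}[local superlinear convergence]\label{thm:local}
Let $\eta_k\to0$ and $c_1\le1/2$. If $c_1=1/2$, let $m_k\ge1$ for all large $k$. If a regular zero $z^*$ of $F$ is a limit point of $\{z_k\}$, then $z_k\to z^*$, $\delta_k=1$ for all large $k$, and $\|z_{k+1}-z^*\|=o(\|z_k-z^*\|)$.
\end{Theorem}

\begin{proof}
Put $e_k=z_k-z^*$. For $z_k\in U$, \eqref{eb} and \eqref{inexact} give the usual Newton estimate
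\[
\|e_k+d_k\|\le M\bigl(\|G_ke_k-F_k\|+\eta_k\|F_k\|\bigr).
\]
Let $\varepsilon>0$. By \eqref{exp} and the Lipschitz continuity of $F$, the right side is at most $\varepsilon\|e_k\|$ whenever $e_k$ is small enough and $k$ is large enough. Taking $\varepsilon=1$, we get $\|e_{k+1}\|\le\|e_k\|$ for such $k$, because $e_{k+1}$ is a convex combination of $e_k$ and $e_k+d_k$. As $z^*$ is a limit point, it follows that $e_k\to0$, and therefore
\begin{equation}\label{super}
e_k+d_k=o(\|e_k\|).
\end{equation}

It remains to show that $\delta_k=1$ for large $k$. By \eqref{super}, \eqref{exp} and \eqref{eb}, uniformly in $t\in[0,1]$,
\begin{equation}\label{ray}
F(z_k+td_k)=F\bigl(z^*+(1-t)e_k\bigr)+o(\|e_k\|)=(1-t)F_k+o(\|F_k\|).
\end{equation}
Also $g_k/Q_k\to-2$ by \eqref{dir}. After division by $Q_k$, the test \eqref{test} therefore reads
\begin{equation}\label{scalar}
(1-t)^2+2c_1t+o(1)\le R_k/Q_k.
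\end{equation}
The right side is at least $1$, so $t=1$ eventually passes if $c_1<1/2$. If $c_1=1/2$, the left side is $1-t(1-t)+o(1)$, so at worst the second trial $t=\theta_k$ passes for large $k$. Then $\delta_k\ge\theta_{\min}$, and \eqref{ray} gives
\[
\liminf R_k/Q_k\ge\liminf Q_{k-1}/Q_k\ge(1-\theta_{\min})^{-2}>1.
\]
Hence $t=1$ eventually passes in this case too.
\end{proof}

\begin{Theorem}[global and superlinear convergence]\label{thm:main}
Let $\eta_k$, $c_1$ and $m_k$ be as in Theorem \ref{thm:local}, and let $z^*=(y^*,p^*)$ be a limit point of $\{z_k\}$. Suppose that either
\begin{enumerate}[label=(\alph*)]
\item $z^*$ is an optimal pair with $1+S''(y^*)p^*\ge0$, in which case $m_k=k$ is allowed; or
\item Assumption \ref{ass} holds.
\end{enumerate}
Then $F(z^*)=0$, the whole sequence converges to $z^*$ superlinearly, and $\delta_k=1$ for all large $k$.
\end{Theorem}

\begin{proof}
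The point $z^*$ is a regular zero, by Lemma \ref{lem:reg}(a) in case (a), and by Theorem \ref{thm:zero} and (A2) in case (b). Apply Theorem \ref{thm:local}.
\end{proof}

\begin{Remark}[comparison with \cite{CC}]\label{rem:compare}
Theorem \ref{thm:zero} gives the conclusions of \cite[Theorem 4.1]{CC} without requiring finitely many stationary points. Theorem \ref{thm:main} gives those of \cite[Theorems 4.2--4.4]{CC}. Besides $S\in C^3$ and $S'\ge0$, Assumptions 4.1, 3.1 and 3.2 of \cite{CC} are, respectively:
\begin{enumerate}[label=(C\arabic*),leftmargin=3.5em]
\item the iterates lie in the compact set $L(z_0)$;
\item $1+S''(y)p\ge\kappa_1>0$ near the optimal pair;
\item $G$ is Lipschitz continuous near the optimal pair.
\end{enumerate}
In (C2), \cite{CC} prints $S$ for $S''$, which we take to be a misprint in view of \eqref{G}.

In \cite{CC} the symbol $z^*$ denotes both the optimal pair and the limit point. If they are meant to be the same point, case (a) proves the theorem for the printed algorithm, and (C1) and (C3) are superfluous.

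If the limit point is arbitrary, case (b) applies, and (A1) follows from (C1). The proof in \cite{CC} uses (C2) and (C3) without any restriction to a neighborhood of the optimal pair, through the bound on $G^{-1}$ and the smoothness of $Q$ in its Lemmas 3.2 and 3.3. Imposed merely at the limit points, (C2) and (C3) already imply (A2) and (A3). That proof also uses the bounded memory required in its Lemma 4.4, which implies (A4).
\end{Remark}

\begin{Remark}
If $m_k\le m$ and one wants (A3) only at the given limit point $z^*$, one can repeat the backward step as in \cite{GLL}. The numbers $\max_{k\le j\le k+m}Q_j$ decrease to $\ell$. The first paragraph of the proof of Theorem \ref{thm:zero} shows that $Q_j\to\ell$ along any sequence of indices $j\to\infty$ forces $Q_{j-1}\to\ell$. Applying this $m$ times to the maximizing indices gives $Q_k\to\ell$. The subsequence in that proof can then be chosen with $\bar z=z^*$.
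\end{Remark}

\section{Counterexamples}

This section is not needed for the proofs above. Each of its examples satisfies (C1)--(C3), with either $S$ or $S''$ in (C2). Each violates exactly one of (A2)--(A4), and in each the conclusion of Theorem \ref{thm:main} fails.

We take $h=1/2$, so that there is one interior node and $A=16$. The control bounds are finite and $S'\ge0$. Hence a bound on $F$ bounds first $y$ and then $p$, and all level sets are compact. We choose $\eta_k=0$, $c_1=1/4$ and $\theta_k=1/2$, so that \eqref{test} becomes
\begin{equation}\label{extest}
Q(z_k+td_k)\le R_k-\tfrac t2Q_k.
\end{equation}

\subsection{Example 1: the printed algorithm can cycle}

Let $m_k=k$, so that $R_k=Q_0$ for all $k$. Let $S$ be smooth, odd and nondecreasing, with $S(y)=16$ for $y\ge1/2$. Take $\alpha=5$, $u_a=1$, $u_b=2$, $f=-1$ and $y_d=0$. The optimal control is $u=1$, with $(y,p)=(0,0)$.

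If $\|F(z)\|\le64$, then $16|y|\le65$ and $16|p|\le64+|y|$, so $p/\alpha<1$. Near this level set, therefore,
\[
F(z)=\bigl(16y+S(y),\ (16+S'(y))p+y\bigr),
\]
which is smooth and has an invertible triangular derivative $G$. Put $w=(1,-1/16)$. For $|\lambda|\ge1$,
\[
F(\lambda w)=\bigl(16(\lambda+\operatorname{sign}\lambda),\,0\bigr),\qquad G(\lambda w)w=(16,0).
\]
So the full Newton step leads from $\lambda w$ to $-(\operatorname{sign}\lambda)w$. Start at $z_0=3w$. Then $Q_0=2048$ and $Q(\pm w)=512$, so every full step passes \eqref{extest}. Hence $z_k=(-1)^kw$ for $k\ge1$, and neither limit point is a zero. Only (A4) fails.

\subsection{Example 2: stagnation at a corner}

Fix any $m\ge1$ and let $m_k=\min\{k,m\}$. Take $S=0$, $f=0$, $y_d=16$, $u_a=0$ and $u_b=1/\alpha$, with $\alpha$ so small that
\[
K:=32/\alpha-1090>\tfrac32\cdot2725\cdot4^m.
\]
The optimal pair has $p=16/(16+1/(16\alpha))\in(0,1)$, so $G$ is constant near it.

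On the line $z(\lambda)=(-\lambda,1-\lambda)$, a Newton step with stepsize $t$ takes $\lambda>1$ to $(1-t)\lambda$. Moreover,
\begin{align*}
2Q(z(\lambda))&=545\lambda^2&&(\lambda\ge1),\\
2Q(z(1-\mu))&=\bigl(16(1-\mu)+\mu/\alpha\bigr)^2+289(1-\mu)^2\ge545+K\mu&&(0\le\mu\le1).
\end{align*}
Put $\tau_k=4^{-k-1}$ and $\lambda_k=\prod_{j\ge k}(1-\tau_j)^{-1}$. Then $1<\lambda_k\le(1-\frac43\tau_k)^{-1}$, and so $\lambda_k^2\le1+5\tau_k$.

Start at $z_0=z(\lambda_0)$, and suppose that $z_j=z(\lambda_j)$ for $j\le k$. Then $2R_k\le545+2725\cdot4^m\tau_k$. A trial step $t\in[2\tau_k,1]$ leads to $z(1-\mu)$ with $\frac23\tau_k\le\mu\le1$, and is rejected by the choice of $K$. The next trial $t=\tau_k$ leads to $z(\lambda_{k+1})$, and is accepted because $(1-t)^2\le1-t/2$. By induction $z_k=z(\lambda_k)\to(-1,0)$, where $F=(-16,-17)\ne0$. Only (A3) fails.

\subsection{Example 3: linear convergence to a singular zero}

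This example realizes the familiar halving of the error at a singular root \cite{Reddien}, for any memory satisfying (A4). Take $\alpha=1$, $u_b=-u_a=400$, $f=306.5$, $y_d=-4929$ and $S(y)=\frac12y^2\chi(y/\varepsilon)$. Here $0<\varepsilon<1$, and $\chi$ is smooth and nondecreasing, with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$.

Substituting $u=16y+S(y)-f$ in the cost $\frac12(y-y_d)^2+\frac12u^2$ gives a function of $y$ with derivative
\[
257y+25\ \ (y\le0),\qquad25+O(\varepsilon)\ \ (0\le y\le\varepsilon),\qquad\tfrac12(y-1)^2(y+50)\ \ (y\ge\varepsilon).
\]
For small $\varepsilon$ the optimal state is thus $y=-25/257$. Near the optimal pair $S$ vanishes and the bounds are inactive, so $G$ is constant.

On the segment $z(\lambda)=(1+\lambda,-290+17\lambda)$, $0\le\lambda\le1$, we have
\[
F(z(\lambda))=\lambda^2\bigl(\tfrac12,17\bigr),\qquad\det G(z(\lambda))=\lambda(\lambda+51).
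\]
The full Newton step halves $\lambda$ and divides $Q$ by $16$, so it passes \eqref{extest}. From $z_0=z(1)$ we get $z_k=z(2^{-k})$, which converges only linearly. Only (A2) fails.

\section{Conclusion}

The convergence theory of ISSNG-L follows from a limit along one subsequence and from the scalar inequality \eqref{scalar}. The local result holds for the algorithm exactly as printed in \cite{CC}, even where $F$ is not differentiable. The global result fails for that line search. It holds once old merit values are eventually discarded and the regularity assumptions are imposed at the limit points.

\end{document}
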